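# Restoring Uniqueness in Finite State Mean Field Games by Common Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that common shocks of finite intensity can restore uniqueness in finite state mean field games without monotonicity. We consider games with time-homogeneous rates and rewards in which each transition is controlled separately, the rates are bounded above and away from zero, and the optimal rates and the terminal reward are Lipschitz. The running reward, and the intensities and relocations of any shocks already present, need only be bounded and measurable in the population distribution. We add shocks that concentrate each transition in short random windows, common to all agents, without changing its average rate. If the windows are sufficiently frequent and short, there is exactly one equilibrium, and it is Markovian. If some state can be reached from all others, the same windows work for all time horizons. For games without shocks of their own and with continuous running reward, every vanishing noise limit is a weak equilibrium. If the game is also potential, the limits maximize the potential.

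## 1 Introduction

Mean field games, due to Lasry and Lions [20] and Huang et al. [16], describe Nash equilibria of large populations by forward-backward systems. Unless the horizon is short or the interaction is monotone, these systems may have several solutions, even with two states. The model then makes no definite prediction. This is typical when agents gain from imitating each other, as in models of corruption or technology adoption.

Common noise can remove this indeterminacy. On finite state spaces this has been achieved with a Wright–Fisher diffusion, which makes the master equation parabolic [1]. Neumann and Seifried [22] proposed a more elementary kind of common noise, namely shocks at random times that change rates and rewards and may relocate the agents. For a bounded number of shocks, they solve the equilibrium system uniquely on short horizons. For an unbounded number, they construct approximate equilibria. Shocks of finite intensity add only terms of order zero to the master equation, so there is no evident reason why they should regularize it.

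In this paper we show that suitably arranged shocks do restore uniqueness, although they affect nothing but the timing of transitions. We let the game alternate between *rests*, in which nobody moves, and short *windows* of exponential length, in which a single transition is open at an increased rate.

Our results concern games with time-homogeneous rates and rewards, separately controlled transitions, rates bounded above and away from zero, and Lipschitz optimal rates and terminal rewards.

First, we prove that a game made of rests and windows has exactly one equilibrium under two explicit inequalities on the shock intensities (Theorem 3.4). The number of shocks is unbounded, and uniqueness holds among all history-dependent equilibria. Running rewards may be discontinuous in the population distribution, and so may the intensities and relocations of the shocks that end a rest.

Second, every game in the above class, with or without shocks of its own, can be rescheduled in this way (Theorem 4.2). With $\lambda$ windows per transition and unit of time, the perturbation is of order $\lambda^{-1/2}$. If some state is reachable from all others, one schedule gives uniqueness on all horizons.

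Third, we let the noise vanish in games that have no shocks of their own and a continuous running reward (Theorem 4.4). All limits are weak equilibria, and in potential games they maximize the potential. Here the original rates may vanish, provided a vanishing baseline rate is added.

Finally, we apply the results to corruption detection and to a coordination game. In the latter, windows of deterministic length do not restore uniqueness.

The proof combines two observations. During a rest the population is frozen, so the value is Lipschitz in *time*, however irregular it is in the distribution. During a window the population moves along a fixed segment, and the agents only influence its speed. Two candidate equilibria can therefore be compared at equal distributions and different times, and regularity in time is all that is needed.

### 1.1 Related Literature

Uniqueness under monotonicity conditions is proved for finite state games in [15] and, for non-separable Hamiltonians, in [10]. Monotone games with common jumps are studied in [4, 5], and shocks at deterministic times in [3]. Two-state games with several equilibria are analysed in [2, 8]. On continuous state spaces, uniqueness has been restored by Brownian common noise in [12, 13].

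The closest results are those of Bayraktar, Cecchin, Cohen and Delarue [1] and of Cecchin and Delarue [9]. In [1], uniqueness is forced in games with quadratic costs and Hölder regular data. The representative agent carries a random mass, and a strong drift keeps the population away from the boundary of the simplex. That noise destroys the potential structure, so the selection theorem of [9] is proved for a game with modified costs.

Our noise has finitely many jumps and needs neither masses nor boundary forcing. It tolerates discontinuous running rewards and preserves the potential structure. On the other hand, we need a positive lower bound on the rates, we do not obtain a smooth solution of the master equation, and we do not treat the $N$-player limit. The idea of deducing selection from uniqueness through the planner's problem is taken from [9].

In economics, asynchronous moves are known to select equilibria in certain games with finitely many players [6, 19], and Brownian payoff shocks do so under strategic complementarity [14]. Our schedule is related to relaxation approximations of conservation laws [17], and the requirement of fast windows resembles their subcharacteristic condition. Comparing an arbitrary solution with a decoupling field is the classical argument of [21].

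Section 2 introduces games with rests and windows. Section 3 characterizes their equilibria and states the main theorem. Section 4 treats rescheduling and the vanishing noise limit, and Section 5 contains the applications. The main theorem is proved in Appendix A, using barriers constructed in Appendix B.

## 2 Mean Field Model

We begin with an informal description. Each agent has a state $X_t$, and all agents observe a common regime $Z_t$. A shock is a change of regime. Its intensity may depend on the aggregate distribution $M_t$, and it may relocate the agents. Between shocks, agents move only if the regime is a window, and then only along the transition attached to that window.

In [22] the regime is the number of past shocks. We allow a regime to have several successors, so that two kinds of shocks can be superposed in Section 4.

### 2.1 Mathematical Setup

Fix a horizon $T>0$, a state space $\mathbb S=\{1,\dots,S\}$, a compact action space $\mathbb A$ in a Euclidean space, and parameters $\kappa,\lambda\ge1$. We write $|\cdot|$ for the maximum norm on $\mathbb R^S$ and $e_x$ for the unit vectors. On the simplex $\mathcal P(\mathbb S)$ we use $\|m-m'\|=\frac12\sum_x|m^x-m'^x|$. For a map $J:\mathbb S\to\mathbb S$, let $J_\#m$ be the image of $m$ and let $(w\circ J)^x=w^{J(x)}$.

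The countable set of regimes $\mathbb K$ is the disjoint union of the rests $\mathbb K_0$ and the windows $\mathbb K_1$. Each regime $r$ has a running reward $f_r:\mathcal P(\mathbb S)\to\mathbb R^S$, a terminal reward $\Psi_r:\mathcal P(\mathbb S)\to\mathbb R^S$ and a finite set $N(r)$ of successors. The shock from $r$ to $r'\in N(r)$ has intensity $\lambda_{rr'}(t,m)>0$ and relocation $J_{rr'}(t,m):\mathbb S\to\mathbb S$. All these functions are Borel.

A window $r$ is attached to two states $i_r\ne j_r$. An agent in $i_r$ who plays $a\in\mathbb A$ jumps to $j_r$ at rate $\kappa q_r(m,a)$ and pays costs at rate $\kappa c_r(m,a)$. We put $\Delta_rw=w^{j_r}-w^{i_r}$. A window has a single successor $r^+$, which is a rest, and
$$\lambda_{rr^+}=\kappa\lambda,\qquad J_{rr^+}=\mathrm{id},\qquad \Psi_{r^+}=\Psi_r .$$

**Assumption 2.1.** There are constants $L\ge1$ and $\ell>0$ with the following properties.

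(i) For all regimes, $|f_r|\le L$, $|\Psi_r|\le L$, and $\Psi_r$ is $L$-Lipschitz.

(ii) For all windows, $q_r$ and $c_r$ are continuous, $1/L\le q_r\le L$ and $|c_r|\le L$. For $z\in\mathbb R$, the maximum
$$H_r(m,z)=\max_{a\in\mathbb A}\{q_r(m,a)z-c_r(m,a)\}$$
is attained at a unique point $h_r(m,z)$. The optimal rate $\hat q_r(m,z)=q_r(m,h_r(m,z))$ satisfies
$$|\hat q_r(m,z)-\hat q_r(m',z')|\le L(\|m-m'\|+|z-z'|).$$

(iii) For all rests, $\sum_{r'\in N(r)}\lambda_{rr'}\le\ell$.

The standard example for (ii) is $\mathbb A=[a_0,a_1]$ with $a_0>0$, $q(m,a)=a$ and a continuous, strongly convex cost $c(a)$.

A *history* is a finite sequence $u=(t_1,r_1,\dots,t_k,r_k)$ with $0<t_1<\dots<t_k\le T$ and $r_n\in N(r_{n-1})$, where $r_0$ is a fixed initial regime. We put $t_u=t_k$ and $r_u=r_k$, with $t_\emptyset=0$ and $r_\emptyset=r_0$. "Almost every history" refers to Lebesgue measure in the times and counting measure in the regimes, the empty history having mass one. Let $U_t$ be the history at time $t$, and let $Z_t=r_{U_t}$ and $\mathfrak G_t=\sigma(U_t)$.

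A *flow* is a Borel function $\mu(t,u)\in\mathcal P(\mathbb S)$, defined for $t_u\le t\le T$ and continuous in $t$. It induces the process $M_t=\mu(t,U_t)$. A *strategy* $\alpha$ is an $\mathbb A$-valued predictable functional of the path of $(U,X)$.

Given $\mu$, $\alpha$ and an initial law $m_0$, let $\mathbb P^\alpha$ be the law under which $(U,X)$ has the above intensities and relocations, evaluated at $M_{t-}$. The intensities are bounded, and $\mathbb P^\alpha$ is obtained by a change of measure as in [22, Appendix A]. The law of $U_T$ has a positive density and does not depend on $\alpha$.

The action matters only on the event $O_t=\{Z_t\in\mathbb K_1,\ X_t=i_{Z_t}\}$. The agent maximizes
$$\mathbb E^\alpha\Big[\int_0^T\big(f^{X_t}_{Z_t}(M_t)-\kappa\,\mathbb I_{O_t}\,c_{Z_t}(M_t,\alpha_t)\big)\,dt+\Psi^{X_T}_{Z_T}(M_T)\Big].\tag{1}$$

**Definition 2.2.** A *mean field equilibrium* is a pair $(\alpha,\mu)$ such that $\alpha$ maximizes (1) given $\mu$, and $\mathbb P^\alpha(X_t=\cdot\,|\mathfrak G_t)=M_t$ a.s. for every $t$. We identify two equilibria if their flows agree for almost every history and their strategies agree $dt\otimes d\mathbb P^\alpha$-a.e. on $O_t$.

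## 3 Optimization, Aggregation and Global Well-Posedness

We first reduce the equilibrium problem to a system of ODEs indexed by histories. The reduction follows [22, Section 3]. Since we claim uniqueness of equilibria, we also need the converse statement that every equilibrium solves the system. All ODEs are understood in integral form.

### 3.1 Optimal Control Problem and Verification

Fix a flow $\mu$. With $r=r_u$, $\mu=\mu(t,u)$ and $v=v(t,u)$, the dynamic programming equation is
$$\begin{aligned}-\partial_tv&=f_r(\mu)+\mathbb I_{\{r\in\mathbb K_1\}}\,\kappa H_r(\mu,\Delta_rv)\,e_{i_r}\\&\quad+\sum_{r'\in N(r)}\lambda_{rr'}(t,\mu)\big(v(t,(u,t,r'))\circ J_{rr'}(t,\mu)-v\big),\\ v(T,u)&=\Psi_r(\mu(T,u)).\end{aligned}\tag{E1}$$

**Lemma 3.1 (verification).** *Under Assumption 2.1, (E1) has a unique bounded Borel solution $v$. A strategy is optimal if and only if*
$$\alpha_t=h_{Z_t}\big(M_t,\Delta_{Z_t}v(t,U_t)\big)\qquad dt\otimes d\mathbb P^\alpha\text{-a.e. on }O_t.\tag{2}$$

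*Proof.* The right-hand side of (E1) is bounded at $v=0$ and globally Lipschitz in $v$ for the supremum norm over histories. Picard iteration therefore gives a unique bounded Borel solution.

Put $z_t=\Delta_{Z_t}v(t,U_t)$ during windows. Dynkin's formula for $v^{X_t}(t,U_t)$ shows that (1) equals
$$\langle m_0,v(0,\emptyset)\rangle-\kappa\,\mathbb E^\alpha\int_0^T\mathbb I_{O_t}\big(H_{Z_t}(M_t,z_t)-q_{Z_t}(M_t,\alpha_t)z_t+c_{Z_t}(M_t,\alpha_t)\big)\,dt.\tag{3}$$
The integrand is nonnegative, and the integral vanishes exactly when (2) holds. The right-hand side of (2), evaluated at $U_{t-}$, defines such a strategy. ∎

### 3.2 Aggregation

**Lemma 3.2 (conditional distribution).** *Under Assumption 2.1, let $\alpha$ satisfy (2). Then $\mathbb P^\alpha(X_t=\cdot\,|\mathfrak G_t)=p(t,U_t)$, where $p$ solves the linear equations*
$$\partial_tp=\mathbb I_{\{r\in\mathbb K_1\}}\,\kappa\,\hat q_r(\mu,\Delta_rv)\,p^{i_r}(e_{j_r}-e_{i_r}),$$
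*with $p(0,\emptyset)=m_0$ and $p(t,(u,t,r'))=J_{rr'}(t,\mu(t,u))_\#\,p(t,u)$.*

*Proof.* The shock intensities do not depend on $X$. Hence, given $U_T$, the process $X$ is relocated at the shock times and otherwise jumps with intensity $\kappa\mathbb I_{O_t}q_{Z_t}(M_t,\alpha_t)$; compare [22, Lemma 3.7]. By (2) and Fubini's theorem, for almost every value of $U_T$ this intensity agrees a.e. with $\kappa\mathbb I_{O_t}\hat q_{Z_t}(M_t,z_t)$. So the conditional law solves the stated Kolmogorov equation. Its solution at time $t$ depends only on $U_t$. ∎

### 3.3 Forward-Backward System

Setting $p=\mu$ leads to
$$\partial_t\mu=\mathbb I_{\{r\in\mathbb K_1\}}\,\kappa\,\hat q_r(\mu,\Delta_rv)\,\mu^{i_r}(e_{j_r}-e_{i_r}),\tag{E2}$$
$$\mu(0,\emptyset)=m_0,\qquad \mu(t,(u,t,r'))=J_{rr'}(t,\mu(t,u))_\#\,\mu(t,u).\tag{E3}$$

**Proposition 3.3.** *Under Assumption 2.1, a flow $\mu$ belongs to an equilibrium if and only if it satisfies (E2) and (E3) for almost every history, with $v$ the solution of (E1).*

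*Proof.* The law of $U_t$ has a positive density, and $p$ and $\mu$ are continuous in $t$. By Lemmas 3.1 and 3.2, the consistency condition thus means that $p(\cdot,u)=\mu(\cdot,u)$ for almost every $u$. This implies (E2) and (E3). The converse follows from uniqueness for the linear equations, by induction on the number of shocks. ∎

**Theorem 3.4 (existence and uniqueness).** *Let Assumption 2.1 hold, put $B=3L+L(2+\ell/\lambda)T$, and suppose that*
$$\lambda\ge32L^8,\qquad \kappa\lambda\ge32L^6(L+\ell B).\tag{4}$$
*Then for every $m_0\in\mathcal P(\mathbb S)$ there is exactly one mean field equilibrium. It is Markovian: there are bounded Borel functions $V_r$, independent of $m_0$, such that $v(t,u)=V_{r_u}(t,\mu(t,u))$ for almost every $u$ and all $t\in[t_u,T]$.*

The proof is given in Appendix A. It also shows that $V$ is the uniform limit of a fixed point iteration.

## 4 Unique Equilibria for Randomly Scheduled Games

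### 4.1 The Scheduled Game

A *separable game* is a game in the sense of [22], with at most $n\in\mathbb N_0\cup\{\infty\}$ shocks, of the following form. There are $d\ge1$ distinct transitions $(i_l,j_l)$, and an action is a vector $(a_1,\dots,a_d)\in\mathbb A^d$. After $k$ shocks, transition $l$ has rate $q_{k,l}(m,a_l)$, the terminal reward is $\Psi_k(m)$, and the running reward in state $x$ is
$$f_k^x(m)-\sum_{l:\,i_l=x}c_{k,l}(m,a_l).$$
These data satisfy Assumption 2.1(i) and (ii). If $k<n$, the next shock has a Borel intensity $\beta_k(t,m)\in(0,L]$ and a Borel relocation $J(t,m)$. For $n=0$ this is a finite state game without common noise.

Let $\kappa\ge2d$ and $\lambda\ge L$, and put
$$\lambda_0=\frac{d\kappa\lambda}{\kappa-d}\in[d\lambda,2d\lambda].$$
The *scheduled game* has regimes $(k,p)$, where $p\in\mathbb Z/2d\mathbb Z$ is called the phase. It starts in $(0,0)$, and the rewards in $(k,p)$ are $f_k$ and $\Psi_k$.

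- Phase $2l-1$ is a window for transition $l$, with data $q_{k,l}$ and $c_{k,l}$. It advances to phase $2l$ at rate $\kappa\lambda$.
- Even phases are rests. They advance to the next phase at rate $\lambda_0$, without relocation.
- During rests, and if $k<n$, the original shock leads from $(k,p)$ to $(k+1,p)$, with intensity $\frac{\kappa}{\kappa-d}\beta_k$ and relocation $J$.

The phase $\Pi_t$ is an autonomous Markov chain, and one cycle has mean length $d/\lambda_0+d/(\kappa\lambda)=1/\lambda$. For $n=0$ the phase is the number of shocks modulo $2d$, so the scheduled game belongs to the class of [22, Section 4].

Define the clocks
$$A_l(t)=\kappa\int_0^t\mathbb I_{\{\Pi_s=2l-1\}}\,ds\quad(1\le l\le d),\qquad A_0(t)=\frac{\kappa}{\kappa-d}\int_0^t\mathbb I_{\{\Pi_s\text{ even}\}}\,ds.$$
The scheduled game arises from the original one by running the rate and cost of transition $l$ on the clock $A_l$, and the original shocks on the clock $A_0$. The next lemma says that this perturbation is small, uniformly in $\kappa$.

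**Lemma 4.1.** *For $1\le l\le d$,*
$$\mathbb E\sup_{t\le T}|A_l(t)-t|^2\le\frac{32dT}{\lambda}+\frac2{\lambda^2}.$$
*Moreover, $|A_0(t)-t|\le\max_{l\ge1}|A_l(t)-t|$.*

*Proof.* Let $\varrho_p$ be the rate at which phase $p$ ends. Define $g$ by
$$g(p+1)-g(p)=\big(1-\kappa\mathbb I_{\{p=2l-1\}}\big)/\varrho_p .$$
These increments sum to zero over a cycle. Only one of them is negative, so the oscillation of $g$ is at most $1/\lambda$.

The process $g(\Pi_t)-g(0)+A_l(t)-t$ is a martingale with jumps of size at most $1/\lambda$. The mean number of its jumps is at most $2\lambda_0T\le4d\lambda T$. Doob's inequality gives the first claim. The second follows from $(\kappa-d)(A_0(t)-t)=-\sum_{l\ge1}(A_l(t)-t)$. ∎

**Theorem 4.2 (restoration of uniqueness).** *Consider a separable game.*

*(i) If $\lambda\ge32L^8$ and $\kappa\ge1000\,d^2L^7(1+T)$, the scheduled game has exactly one equilibrium for every $m_0$, and this equilibrium is Markovian.*

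*(ii) Suppose that some state can be reached from every state along the transitions $(i_l,j_l)$. Then there are $\lambda_*$ and $\kappa_*$, depending only on $L$ and $S$, such that the same conclusion holds for all $\lambda\ge\lambda_*$, $\kappa\ge\kappa_*$ and $T>0$.*

*Proof.* Assumption 2.1 holds with $\ell=4d\lambda$. For $B\ge1$, the second inequality in (4) then follows from $\kappa\ge160\,dL^6B$. In Theorem 3.4 we have $B\le6dL(1+T)$, which proves (i). By Theorem A.2 and Lemma B.2, in case (ii) and for $\lambda\ge\lambda_*$ we may replace $B$ by a constant depending only on $L$ and $S$. ∎

### 4.2 Vanishing Noise and Selection

In this subsection the separable game has no shocks and $f$ is continuous. We weaken the lower bound on the rates to $q_l\ge0$.

Consider a sequence of scheduled games, now indexed by $n$, with parameters $\kappa_n$ and $\lambda_n\to\infty$ and with rates $q_l+\varepsilon_n$, where $0\le\varepsilon_n\to0$. We require that each satisfies the hypotheses of Theorem 4.2 for some constant $L_n$.

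Such sequences exist. If $q_l\ge1/L$, take $\varepsilon_n=0$ and a fixed large $\kappa$. In general, take $\varepsilon_n=1/L_n=\lambda_n^{-1/9}$ and $\kappa_n=\lambda_n$ with $\lambda_n$ large. Adding $\varepsilon_n$ to a rate does not change the maximizer in the Hamiltonian.

Let $\nu=(\nu_1,\dots,\nu_d)$ be finite measures on $[0,T]\times\mathbb A$ with atomless time marginals. We call $\nu$ a *relaxed control* if these marginals are Lebesgue measure. For a continuous path $m$ in $\mathcal P(\mathbb S)$, define the individual law $p=p[m,\nu]$ and the reward $R$ by
$$p_t=m_0+\sum_l\int_{[0,t]\times\mathbb A}p_s^{i_l}q_l(m_s,a)\,(e_{j_l}-e_{i_l})\,\nu_l(ds,da),$$
$$R(m,\nu)=\int_0^T\langle p_t,f(m_t)\rangle\,dt+\langle p_T,\Psi(m_T)\rangle-\sum_l\int p_s^{i_l}c_l(m_s,a)\,\nu_l(ds,da).$$
The following notion is a finite state analogue of the weak solutions in [7].

**Definition 4.3.** A *weak equilibrium* is a random pair $(M,\nu)$, with $\nu$ a relaxed control, such that $M=p[M,\nu]$ a.s. and $\mathbb ER(M,\nu)\ge\mathbb ER(M,\nu')$ for every relaxed control $\nu'$ adapted to the filtration of $(M,\nu)$.

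We call the game *potential* if $q_l$ and $c_l$ do not depend on $m$, and $f$ and $\Psi$ are the gradients along the simplex of $C^1$ functions $F$ and $G$. Then $p=p[\nu]$ does not depend on $m$, and the potential is
$$\Phi(\nu)=\int_0^TF(p_t)\,dt+G(p_T)-\sum_l\int p_s^{i_l}c_l(a)\,\nu_l(ds,da).$$

Let $M^n$ be the equilibrium distribution of the $n$-th game. Put $\nu^n_l(dt,da)=dA^n_l(t)\,\delta_{a^n_t}(da)$, where $a^n_t$ is the equilibrium action given by (2).

**Theorem 4.4 (selection).** *Under the assumptions of this subsection, the following hold.*

*(i) The laws of $(M^n,\nu^n)$ are tight, and every limit point is the law of a weak equilibrium of the original game.*

*(ii) If the game is potential, the uniform distance from $M^n$ to the set*
$$\{p[\nu]:\nu\text{ maximizes }\Phi\text{ over the relaxed controls}\}$$
*tends to zero in probability.*

*Proof.* Write $p^n$, $R^n$, $\Phi^n$ for the above objects with rates $q_l+\varepsilon_n$. We use the following continuity property.

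**(C)** *If $m^n\to m$ uniformly and $\tilde\nu^n$ converges weakly to a relaxed control $\nu$, then $p^n[m^n,\tilde\nu^n]\to p[m,\nu]$ uniformly, and the values of $R^n$ and $\Phi^n$ converge to those of $R$ and $\Phi$.*

Indeed, the distribution functions of the time marginals are continuous and converge uniformly, so the $p^n$ are equicontinuous. Every limit point solves the linear equation for $p[m,\nu]$, whose solution is unique. The integrals in $R^n$ and $\Phi^n$ then converge as well. Below we may also pass to the limit in expectations, since $R^n$ and $\Phi^n$ are bounded by a multiple of $1+\sum_lA^n_l(T)$, which is bounded in $L^2$.

(i) Tightness follows from Lemma 4.1 and the bound
$$\|M^n_t-M^n_s\|\le(L+\varepsilon_n)\sum_l|A^n_l(t)-A^n_l(s)|.$$
Let $(M,\nu)$ be a limit in law. Then $\nu$ is a relaxed control, and $M=p[M,\nu]$ by Skorokhod's representation and (C).

Let $\pi=(\pi_l)$ be a $\mathfrak G$-predictable process with values in $\mathcal P(\mathbb A)^d$. Write $A^n\pi$ for the measures $dA^n_l(t)\,\pi_{l,t}(da)$. Dynkin's formula for $\langle p_t,v(t,U_t)\rangle$ gives (3) for such measure-valued actions as well. Hence
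$$\mathbb ER^n(M^n,A^n\pi)\le\mathbb ER^n(M^n,\nu^n).\tag{5}$$

Call $\nu'$ *simple* if, on each interval $(s,s']$ of a finite grid, its kernel is constant in time and is a continuous function of $(M_{\cdot\wedge s},\nu|_{[0,s]\times\mathbb A})$. Apply the same functions to $(M^n,\nu^n)$ and use the result as $\pi$ in (5). By Lemma 4.1 and (C), we obtain $\mathbb ER(M,\nu')\le\mathbb ER(M,\nu)$ for simple $\nu'$.

For a general adapted $\nu'$, replace its kernel on each grid interval by its average over the preceding one, and by a fixed action on the first. These controls converge weakly to $\nu'$ as the mesh tends to zero. Each average is a measurable function of the past with values in the compact convex set $\mathcal P(\mathbb A)^d$, and so is a limit in probability of continuous functions of the past. Since $R$ is bounded and continuous on relaxed controls, the inequality extends to $\nu'$.

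(ii) Fix $n$. We claim that $\nu^n$ maximizes $\mathbb E\Phi^n(A^n\pi)$ over all predictable $\pi$.

A maximizer exists by dynamic programming for piecewise deterministic processes (cf. [11]), as follows. Given continuous continuation values $W_p(t,m)$, maximize the planner's expected reward up to the next change of phase plus $W_{p+1}$ at that time, with $G$ paid if no change occurs before $T$. Between changes of phase a predictable control is deterministic. We thus maximize a function that is jointly continuous in $(t,m)$ and the control, over a compact set of relaxed controls.

The resulting operator preserves continuity. It is a contraction, because with probability at least $e^{-\kappa_n\lambda_nT}$ no change occurs. At its fixed point $W$, choose maximizers measurably in $(t,m)$ and concatenate them to a control $\hat\pi$. Iterating the fixed point equation over the changes of phase shows that $\hat\pi$ attains $W_0(0,m_0)$ and that no predictable control exceeds this value.

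Let $\hat M$ be the flow of $\hat\pi$, and let $\pi$ be another control, with flow $p$. For $\epsilon\in(0,1)$ put
$$\pi^\epsilon_l=\frac{(1-\epsilon)\hat M^{i_l}\hat\pi_l+\epsilon\,p^{i_l}\pi_l}{(1-\epsilon)\hat M^{i_l}+\epsilon\,p^{i_l}},$$
with an arbitrary fixed value where the denominator vanishes. This control has flow $(1-\epsilon)\hat M+\epsilon p$, and its cost is the same convex combination of the two costs. Differentiating at $\epsilon=0$ gives
$$\mathbb ER^n(\hat M,A^n\pi)\le\mathbb ER^n(\hat M,A^n\hat\pi).$$
By (3) for the flow $\hat M$, the kernel $\hat\pi_l$ is concentrated on the action (2) almost everywhere in window $l$ on $\{\hat M^{i_l}>0\}$. Thus $\hat M$ satisfies (E2) and (E3). By uniqueness, $\hat M=M^n$ and $\Phi^n(A^n\hat\pi)=\Phi^n(\nu^n)$ a.s. This proves the claim.

Now compare $\nu^n$ with deterministic, piecewise constant kernels $\pi$. The corresponding relaxed controls are dense, so Lemma 4.1 and (C) yield $\liminf_n\mathbb E\Phi^n(\nu^n)\ge\max\Phi$. Every limit $(M,\nu)$ therefore satisfies $\mathbb E\Phi(\nu)\ge\max\Phi$, and $\nu$ is a.s. a maximizer. Together with tightness this proves (ii). ∎

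## 5 Applications: Coordination and Corruption Detection

**Coordination.** Let $\mathbb S=\{1,2\}$ and $m_0=(\frac12,\frac12)$, with no shocks. For both transitions take $\mathbb A=[1,3]$, $q=a$ and $c=\frac12(a-2)^2$. Let $f=0$, $\Psi^2=0$ and
$$\Psi^1(m)=\max\{-1,\min\{1,b(m^1-\tfrac12)\}\}.$$
If the agents expect the terminal reward $\Psi^1=\zeta\in[-1,1]$, then $v^1-v^2=\zeta e^{-4(T-t)}$. Their response gives
$$M^1_T-\tfrac12=\gamma\zeta,\qquad \gamma=\tfrac18(1-e^{-8T}).$$
For $b\gamma>1$ there are thus three deterministic equilibria, $\zeta\in\{-1,0,1\}$. By Theorem 4.2(ii), the scheduled game has exactly one equilibrium on every horizon once $\lambda$ and $\kappa$ are large.

The randomness of the schedule is essential. Replace the length of every phase by its mean. The clocks are then deterministic and converge uniformly to $t$ as $\lambda\to\infty$. By the argument for (C), the solutions of the backward and forward equations with $\zeta=\pm1$ converge to those above. Since $b\gamma>1$, both $\zeta=1$ and $\zeta=-1$ remain equilibria for all large $\lambda$.

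The game is potential. Normalize $G(\frac12,\frac12)=0$ and $F=0$. The response to a small $\zeta\ne0$ has $\Phi=\frac12\gamma\zeta^2(b\gamma-1)>0$, whereas any control with constant flow has $\Phi\le0$. Theorem 4.4(ii) therefore rules out the equilibrium $\zeta=0$.

**Corruption detection.** The model of [18], in the version with audits from [22, Section 5], has the states corrupt, honest and penalized, denoted $C,H,R$. We restrict effort to $[a_0,a_1]$ with $a_0>0$ and add a baseline detection rate $q_0>0$. With $q_{\rm rec}>0$, the rates are
$$q_{CH}=a,\quad q_{HC}=a+q_{\rm inf}m^C,\quad q_{CR}=q_0+q_{\rm soc}(m^H+m^R),\quad q_{RH}=q_{\rm rec}.$$
The first two transitions cost $\frac12a^2$. The last two are uncontrolled, and we give them the dummy cost $(a-a_0)^2$.

This game is separable, and $H$ is reachable from every state. For large $\lambda$ and $\kappa$, its scheduled version thus has exactly one equilibrium on every horizon, with no bound on the number of audits. This remains true if the audit intensity jumps between two positive values when $m^C$ crosses a threshold, or if an audit turns into an amnesty when $m^C>\frac12$.

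## References

[1] E. Bayraktar, A. Cecchin, A. Cohen and F. Delarue. Finite state mean field games with Wright–Fisher common noise. *J. Math. Pures Appl.* 147:98–162, 2021.

[2] E. Bayraktar and X. Zhang. On non-uniqueness in mean field games. arXiv:1908.06207, 2019.

[3] C. Belak, D. Hoffmann and F. T. Seifried. Continuous-time mean field games with finite state space and common noise. *Appl. Math. Optim.* 84:3173–3216, 2021.

[4] C. Bertucci. Monotone solutions for mean field games master equations: continuous state space and common noise. arXiv:2107.09531, 2021.

[5] C. Bertucci, J.-M. Lasry and P.-L. Lions. Some remarks on mean field games. *Comm. Partial Differential Equations* 44:205–227, 2019.

[6] R. Calcagno, Y. Kamada, S. Lovo and T. Sugaya. Asynchronicity and coordination in common and opposing interest games. *Theoretical Economics* 9:409–434, 2014.

[7] R. Carmona, F. Delarue and D. Lacker. Mean field games with common noise. *Ann. Probab.* 44:3740–3803, 2016.

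[8] A. Cecchin, P. Dai Pra, M. Fischer and G. Pelino. On the convergence problem in mean field games: a two state model without uniqueness. arXiv:1810.05492, 2018.

[9] A. Cecchin and F. Delarue. Selection by vanishing common noise for potential finite state mean field games. *Comm. Partial Differential Equations* 47:89–168, 2022.

[10] A. Cecchin, L. Di Persio and N. Fraccarolo. A uniqueness result for finite-state mean field games with non-separable Hamiltonian. arXiv:2607.22537, 2026.

[11] M. H. A. Davis. *Markov Models and Optimization.* Chapman & Hall, 1993.

[12] F. Delarue. Restoring uniqueness to mean-field games by randomizing the equilibria. *Stoch. Partial Differ. Equ. Anal. Comput.* 7:598–678, 2019.

[13] R. Foguen Tchuendom. Uniqueness for linear-quadratic mean field games with common noise. *Dyn. Games Appl.* 8:199–210, 2018.

[14] D. Frankel and A. Pauzner. Resolving indeterminacy in dynamic settings: the role of shocks. *Quart. J. Econ.* 115:285–304, 2000.

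[15] D. A. Gomes, J. Mohr and R. R. Souza. Continuous time finite state mean field games. *Appl. Math. Optim.* 68:99–143, 2013.

[16] M. Huang, R. P. Malhamé and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle. *Commun. Inf. Syst.* 6:221–252, 2006.

[17] S. Jin and Z. Xin. The relaxation schemes for systems of conservation laws in arbitrary space dimensions. *Comm. Pure Appl. Math.* 48:235–276, 1995.

[18] V. N. Kolokoltsov and O. A. Malafeyev. Mean-field-game model of corruption. *Dyn. Games Appl.* 7:34–47, 2017.

[19] R. Lagunoff and A. Matsui. Asynchronous choice in repeated coordination games. *Econometrica* 65:1467–1477, 1997.

[20] J.-M. Lasry and P.-L. Lions. Mean field games. *Jpn. J. Math.* 2:229–260, 2007.

[21] J. Ma, P. Protter and J. Yong. Solving forward-backward stochastic differential equations explicitly – a four step scheme. *Probab. Theory Related Fields* 98:339–359, 1994.

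[22] B. A. Neumann and F. T. Seifried. Finite state mean field games with common shocks. arXiv:2404.08316, 2024.

## A Proof of the Existence and Uniqueness Theorem

Assumption 2.1 is in force throughout. We repeatedly use an elementary principle.

**(P)** *If $N$ is Lipschitz on $[a,b]$, $N(b)\le0$, and $N'\ge0$ a.e. on $\{N>0\}$, then $N\le0$ on $[a,b]$.*

The horizon enters (4) only through a bound on differences of values, which we express by barriers. Let $\sigma(z)=\max\{Lz,z/L\}$. This function is increasing, positively homogeneous and $L$-Lipschitz, and
$$\pm H_r(m,z)\le L+\sigma(\pm z).\tag{6}$$
For a transition $(i,j)$, a function $\phi$ on $\mathbb S^2$ and $x\ne y$, put
$$\mathcal G_{ij}\phi(x,y)=\mathbb I_{\{x=i\}}\,\sigma\big(\phi(j,y)-\phi(x,y)\big)+\mathbb I_{\{y=i\}}\,\sigma\big(\phi(x,j)-\phi(x,y)\big).$$

**Definition A.1.** A *barrier with bound $B$* is a family $\phi_r(t,x,y)$, affine in $t$, which vanishes for $x=y$ and takes values in $[2L,B]$ for $x\neq y$. In addition, for $x\ne y$ and all $t,m$ we require
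$$\partial_t\phi_r+2L+\sum_{r'\in N(r)}\lambda_{rr'}\big(\phi_{r'}(t,J_{rr'}(x),J_{rr'}(y))-\phi_r\big)\le0\qquad(r\in\mathbb K_0),\tag{7}$$
$$\partial_t\phi_r+2L+\kappa(L+\mathcal G_{i_rj_r}\phi_r)+\kappa\lambda(\phi_{r^+}-\phi_r)\le0\qquad(r\in\mathbb K_1).\tag{8}$$

**Theorem A.2.** *If there is a barrier with bound $B$ and (4) holds with this $B$, then the conclusions of Theorem 3.4 hold.*

Theorem 3.4 follows from this and Lemma B.1. For the rest of this appendix we assume the hypotheses of Theorem A.2 and set
$$\Lambda=2L+2\ell B,\qquad K=\frac{\kappa\lambda}{4L^5}.$$
Then (4) gives
$$\lambda\ge2L,\qquad K\ge4L\Lambda,\qquad \frac{K}{\kappa L}\ge8L^2.\tag{9}$$

### A.1 A Single Window

Fix a window and drop its index. For $m\in\mathcal P(\mathbb S)$ and $\theta\ge0$ let
$$m_\theta=m+m^i(1-e^{-\theta})(e_j-e_i).$$
Then $\|m_\theta-m_{\theta'}\|\le|\theta-\theta'|$ and $(m_\theta)_{\theta'}=m_{\theta+\theta'}$.

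Let $w_+:[t_0,T]\to\mathbb R^S$ be bounded and Borel. A *passage from $(t_0,m)$ with continuation $w_+$* is a solution $(\theta,w)$ on $[t_0,T]$ of
$$\begin{aligned}\dot\theta&=\kappa\,\hat q(m_\theta,\Delta w),&\theta(t_0)&=0,\\-\dot w&=f(m_\theta)+\kappa H(m_\theta,\Delta w)e_i+\kappa\lambda(w_+-w),\qquad&w(T)&=\Psi(m_{\theta(T)}).\end{aligned}\tag{10}$$
These are (E1) and (E2) along one history, with $\mu=m_\theta$.

A *continuation field* is a bounded Borel function $Y:[0,T]\times\mathcal P(\mathbb S)\to\mathbb R^S$ such that $Y(T,\cdot)=\Psi$, $Y$ is Lipschitz in $t$ uniformly in $m$, and $\Delta Y$ is $\Lambda$-Lipschitz in $t$. No continuity in $m$ is required. A passage is *$\eta$-close to $Y$* if
$$|w_+(t)-Y(t,m_{\theta(t)})|\le\eta\quad\text{for a.e. }t.$$

**Lemma A.3 (stability).** *Let $(\theta,w)$ and $(\tilde\theta,\tilde w)$ be passages from the same point $(t_0,m)$, both $\eta$-close to a continuation field $Y$. Then*
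$$|w(t_0)-\tilde w(t_0)|\le C\eta,$$
*and the passages coincide if $\eta=0$. The constant $C\ge1$ depends only on $L,\kappa,\lambda,T$, the Lipschitz constant of $Y$ in $t$, and a bound for $w_+$ and $\tilde w_+$.*

*Proof. Step 1: change of variable.* Since $\kappa/L\le\dot\theta\le\kappa L$, the function $\theta$ has a Lipschitz inverse $\tau$. We regard $w$, $w_+$ and $z=\Delta w$ as functions of $\theta$, and write $'$ for $d/d\theta$. Suppressing the argument $m_\theta$ of $\hat q$, $H$ and $f$, we get from (10)
$$\tau'=\frac1{\kappa\hat q(z)},\qquad \hat q(z)\,w'=\lambda(w-w_+)-H(z)e_i-\frac f\kappa.\tag{11}$$
As $\Delta e_i=-1$, it follows that
$$\hat q(z)\,z'=H(z)+\lambda(z-\Delta w_+)-\frac{\Delta f}\kappa.$$

Let $\zeta$ be any Lipschitz function of $\theta$, and define its defect $g$ by
$$\hat q(\zeta)\,\zeta'=H(\zeta)+\lambda(\zeta-\Delta w_+)-\frac{\Delta f}\kappa+g.$$
The convex function $H(m,\cdot)$ has the continuous subgradient $\hat q(m,\cdot)$. Hence
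$$D:=H(z)-H(\zeta)=\int_\zeta^z\hat q(m_\theta,\xi)\,d\xi .$$
The function $D$ is Lipschitz, has the sign of $z-\zeta$, and satisfies $|z-\zeta|/L\le|D|\le L|z-\zeta|$.

Since $\hat q(m_\theta,\xi)$ is $L$-Lipschitz in $\theta$, difference quotients give
$$|D'-\hat q(z)z'+\hat q(\zeta)\zeta'|\le L|z-\zeta|\quad\text{a.e.}$$
Subtracting the equations for $z$ and $\zeta$, we find
$$|D|'\ge|D|+(\lambda-L)|z-\zeta|-|g|\ge\frac\lambda{2L}|D|-|g|\quad\text{a.e. on }\{D\ne0\}.\tag{12}$$

*Step 2: comparison with the terminal reward.* Take $\zeta=\Delta\Psi(m_\theta)$, and call the resulting function $D_*$. We have $|\zeta|\le2L$, $|\zeta'|\le2L$ and $|H(\zeta)|\le3L^2$. Since $Y(T,\cdot)=\Psi$, also $|\zeta-\Delta w_+|\le\Lambda(T-\tau)+2\eta$. Therefore
$$|g|\le7L^2+\lambda\big(\Lambda(T-\tau)+2\eta\big).$$
Put $N_*=|D_*|-K(T-\tau)-16L\eta$. By (12), (9) and $\tau'\ge1/(\kappa L)$, almost everywhere on $\{N_*>0\}$,
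$$N_*'\ge\frac\lambda{2L}\big(K(T-\tau)+16L\eta\big)-\lambda\big(\Lambda(T-\tau)+2\eta\big)-7L^2+\frac K{\kappa L}\ge0.$$
At $\theta(T)$ we have $D_*=0$ and $\tau=T$. So (P) gives $N_*\le0$ on $[0,\theta(T)]$.

*Step 3: comparison of the two passages.* By symmetry we may assume $\theta_1:=\tilde\theta(T)\le\theta(T)$. On $[0,\theta_1]$ take $\zeta=\tilde z$. Both passages evaluate $f$ at the same point $m_\theta$, so $g=\lambda(\Delta w_+-\Delta\tilde w_+)$. Thus
$$|g|\le\lambda\big(\Lambda|\tau-\tilde\tau|+4\eta\big),\qquad|\tau'-\tilde\tau'|\le\frac{L^3}\kappa|z-\tilde z|\le\frac{L^4}\kappa|D|.\tag{13}$$
Put $N=|D|-K|\tau-\tilde\tau|-16L\eta$. Since $KL^4/\kappa=\lambda/(4L)$ and $K\ge4L\Lambda$, almost everywhere on $\{N>0\}$,
$$N'\ge\frac\lambda{4L}\big(|D|-4L\Lambda|\tau-\tilde\tau|-16L\eta\big)\ge\frac\lambda{4L}N>0.$$
At $\theta_1$ we have $\tilde\tau=T$ and $\tilde z=\Delta\Psi(m_{\theta_1})$. Hence $N(\theta_1)=N_*(\theta_1)\le0$, and (P) yields
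$$|D|\le K|\tau-\tilde\tau|+16L\eta\quad\text{on }[0,\theta_1].\tag{14}$$

*Step 4: conclusion.* We have $\tau(0)=\tilde\tau(0)=t_0$ and $\theta_1\le\kappa LT$. Insert (14) into (13) and apply Gronwall's inequality. This gives
$$|\tau-\tilde\tau|+|z-\tilde z|\le C\eta\quad\text{on }[0,\theta_1].$$
In particular, $T-\tau(\theta_1)\le C\eta$, and so $\theta(T)-\theta_1\le C\eta$.

By (11), $w$ and $\tilde w$ are bounded and Lipschitz, with constants that depend only on the stated quantities. As $\Psi$ is Lipschitz, $|w-\tilde w|\le C\eta$ at $\theta_1$. Moreover, $|w_+-\tilde w_+|\le C\eta$ for a.e. $\theta\le\theta_1$.

So $w$ and $\tilde w$ solve linear equations of the form (11) whose coefficients differ by at most $C\eta$. A backward Gronwall estimate gives $|w-\tilde w|\le C\eta$ on $[0,\theta_1]$. Both claims follow. ∎

**Lemma A.4 (existence of passages).** *Let $Y$ be a continuation field. From every $(t_0,m)$ there is exactly one passage with $w_+(t)=Y(t,m_{\theta(t)})$. It depends measurably on $(t_0,m)$. The function $\mathcal WY(t_0,m):=w(t_0)$ satisfies*
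$$w(t)=\mathcal WY(t,m_{\theta(t)})\qquad(t_0\le t\le T).\tag{15}$$

*Proof.* Put $Y(t,\cdot)=Y(0,\cdot)$ for $t<0$. For $\vartheta\ge0$, solve (11) with $w_+=Y(\tau,m_\theta)$ backward on $[0,\vartheta]$, starting from $(\tau,w)=(T,\Psi(m_\vartheta))$.

The right-hand side is Borel in $(\theta,m)$. Uniformly in these variables, it is locally Lipschitz and of linear growth in $(\tau,w)$. So the solution exists, is unique, and is continuous in $\vartheta$ and Borel in $m$.

Let $\tau_0(\vartheta,m)$ be the value of $\tau$ at $\theta=0$. Then $\tau_0(0,m)=T$ and $\tau_0(\vartheta,m)\le T-\vartheta/(\kappa L)$. By the intermediate value theorem, the equation $\tau_0(\vartheta,m)=t_0$ has a root, and each root gives a passage. Lemma A.3 shows that the passage, and hence the root $\vartheta(t_0,m)$, is unique.

Consequently $\vartheta(t_0,m)>s$ if and only if $\tau_0(s,m)>t_0$, which proves measurability. Finally, the restriction of a passage to $[t,T]$ is, after a shift of $\theta$, a passage from $(t,m_{\theta(t)})$. Uniqueness gives (15). ∎

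### A.2 Construction of the Markovian Equilibrium

Let $\bar v(t)=L+(1+\kappa)L(T-t)$. We call a function $V_r(t,m)$ *dominated* if, for all arguments,
$$|V_r(t,m)|\le\bar v(t),\qquad V_r^x(t,m)-V_r^y(t,m)\le\phi_r(t,x,y).$$
Let $\mathcal V$ be the set of families $(V_r)_{r\in\mathbb K_0}$ of dominated Borel functions with the following properties:

- $V_r(T,\cdot)=\Psi_r$;
- $V_r$ is $(L+2\ell\bar v(0))$-Lipschitz in $t$;
- all differences $V_r^x-V_r^y$ are $\Lambda$-Lipschitz in $t$.

This set contains $(\Psi_r)_{r\in\mathbb K_0}$ and is complete for the supremum norm.

Given $V\in\mathcal V$, each $V_{r^+}$ is a continuation field for the window $r$. We extend $V$ to windows by $V_r=\mathcal WV_{r^+}$. For a rest $r$ and $m\in\mathcal P(\mathbb S)$, let $(\Gamma V)_r(\cdot,m)$ be the solution $w$ of the linear equation
$$-\dot w=f_r(m)+\sum_{r'\in N(r)}\lambda_{rr'}\big(V_{r'}(t,(J_{rr'})_\#m)\circ J_{rr'}-w\big),\qquad w(T)=\Psi_r(m),\tag{16}$$
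where $\lambda_{rr'}$ and $J_{rr'}$ are evaluated at $(t,m)$.

**Lemma A.5.** *For $V\in\mathcal V$, the extension to windows is dominated, and $\Gamma V\in\mathcal V$.*

*Proof.* Let $(\theta,w)$ be a passage in the window $r$, with transition $(i,j)$ and field $V_{r^+}$. At almost every time, the derivative of a maximum of finitely many Lipschitz functions equals that of any function attaining it.

Suppose that $w^x$ is a largest coordinate of $w$ and exceeds $\bar v(t)$. Then $w_+^x\le w^x$. If $x=i$, then $\Delta w\le0$, so $H\le L$ by (6). Thus $-\dot w^x\le(1+\kappa)L$, and (P) gives $\max_xw^x\le\bar v$. The lower bound is symmetric.

Next, let $N=\max_{x,y}\big(w^x-w^y-\phi_r(t,x,y)\big)$, so that $N(T)=0$. If $N>0$, a maximizing pair has $x\ne y$. Maximality gives
$$w^j-w^x\le\phi_r(t,j,y)-\phi_r(t,x,y),\qquad w^y-w^j\le\phi_r(t,x,j)-\phi_r(t,x,y).$$
Also $w^x-w^y\ge\phi_r$ and $w_+^x-w_+^y\le\phi_{r^+}$. By (6) and (10), $-\dot N$ is therefore at most the left-hand side of (8). So $N\le0$ by (P), and $V_r$ is dominated.

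The same two arguments apply to (16), with (7) in place of (8). Hence $(\Gamma V)_r$ is dominated. Equation (16) then gives $|\dot w|\le L+2\ell\bar v(0)$ and $|\dot w^x-\dot w^y|\le2L+2\ell B=\Lambda$. Measurability in $m$ follows from the variation of constants formula. ∎

*Proof of Theorem A.2: existence.* For $V,\tilde V\in\mathcal V$, let $\eta(t)$ be the supremum of $|V_r-\tilde V_r|$ over all rests, all $m$ and all times in $[t,T]$. By Lemma A.3, the extensions to windows differ by at most $C\eta(t)$ at time $t$, with one constant $C$ for all of $\mathcal V$. By (16),
$$|(\Gamma V)_r(t,m)-(\Gamma\tilde V)_r(t,m)|\le C\ell\int_t^T\eta(s)\,ds.$$
Thus $\Gamma^n$ has Lipschitz constant at most $(C\ell T)^n/n!$, and $\Gamma$ has a unique fixed point $V\in\mathcal V$.

Define a flow $\mu^*$ by induction on the number of shocks, with initial values given by (E3). In a rest it is constant. In a window $r$ it follows the passage of Lemma A.4 with field $V_{r^+}$. By (15) and (16), the function $v^*(t,u)=V_{r_u}(t,\mu^*(t,u))$ solves (E1), and (E2) holds for every history. By Proposition 3.3, $\mu^*$ belongs to an equilibrium. ∎

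### A.3 Uniqueness

*Proof of Theorem A.2: uniqueness.* Let $\mu$ be the flow of any equilibrium, and let $v$ be the bounded solution of (E1).

We first discard null sets. Let $\mathcal U_0$ be the set of histories along which $\mu$ satisfies (E2) and has the initial value prescribed by (E3). Let $\mathcal U_{n+1}$ consist of those $u\in\mathcal U_n$ for which $(u,t,r')\in\mathcal U_n$ for a.e. $t\in(t_u,T)$ and all $r'\in N(r_u)$. By Proposition 3.3 and Fubini's theorem, $\mathcal U=\bigcap_n\mathcal U_n$ contains almost every history. Moreover, if $u\in\mathcal U$, then almost every extension of $u$ by one shock lies in $\mathcal U$.

Let $V$ be the fixed point constructed above, and put
$$\epsilon(t,u)=|v(t,u)-V_{r_u}(t,\mu(t,u))|,$$
$$\omega(t)=\sup\{\epsilon(s,u):u\in\mathcal U,\ r_u\in\mathbb K_0,\ \max\{t,t_u\}\le s\le T\}.$$
The function $\omega$ is bounded and nonincreasing.

Let $u\in\mathcal U$ end in a window $r$, and let $t\ge t_u$. On $[t,T]$, the pair $(\mu(\cdot,u),v(\cdot,u))$ defines a passage from $(t,\mu(t,u))$ with continuation $w_+(s)=v(s,(u,s,r^+))$. This passage is $\omega(t)$-close to $V_{r^+}$. Comparing it with the passage of Lemma A.4, we get from Lemma A.3
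$$\epsilon(t,u)\le C\omega(t),$$
where $C$ does not depend on $t$ or $u$.

If $u\in\mathcal U$ ends in a rest, then $\mu(\cdot,u)$ is constant. Subtracting (16) from (E1) and using the last bound gives
$$\epsilon(t,u)\le C\ell\int_t^T\omega(s)\,ds.$$
Hence $\omega=0$ by Gronwall's inequality, and $v(t,u)=V_{r_u}(t,\mu(t,u))$ for all $u\in\mathcal U$.

In every window history in $\mathcal U$, the flow $\mu$ therefore follows the unique passage of Lemma A.4. By induction on the number of shocks, $\mu(\cdot,u)=\mu^*(\cdot,u)$ whenever $u$ and all its initial segments lie in $\mathcal U$. This is the case for almost every $u$. The strategy is then determined by (2). ∎

## B Construction of the Barriers

**Lemma B.1.** *Under Assumption 2.1 there is a barrier with bound $B=3L+L(2+\ell/\lambda)T$.*

*Proof.* For $x\ne y$ put
$$\phi_r(t,x,y)=2L+L\Big(2+\frac\ell\lambda\Big)(T-t)+\frac L\lambda\,\mathbb I_{\{r\in\mathbb K_1\}}.$$
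The sum in (7) is at most $\ell L/\lambda$, so (7) holds. In (8) we have $\mathcal G_{i_rj_r}\phi_r\le0$ and $\kappa\lambda(\phi_{r^+}-\phi_r)=-\kappa L$, so (8) holds too. ∎

**Lemma B.2.** *In the situation of Theorem 4.2(ii), there are $\lambda_*\ge32L^8$ and $B$, depending only on $L$ and $S$, such that the scheduled game has a barrier with bound $B$ for all $\lambda\ge\lambda_*$, $\kappa\ge2d$ and $T>0$.*

*Proof.* Fix a state that is reachable from all states, and let $\delta(x)$ be the least number of transitions needed to reach it from $x$. Put $\rho=1/(8dL^2)$. For $x\ne y$ let
$$N=\delta(x)+\delta(y)\in[1,2S],\qquad g(x,y)=1-\rho^N,$$
and let $g(x,x)=0$. Write $\mathcal G_l=\mathcal G_{i_lj_l}$.

Any change of the pair $(x,y)$ raises $g$ by at most $\rho^N$. Some transition of $x$ or $y$ lowers $g$ by at least $(1-\rho)\rho^{N-1}$. Hence
$$\sum_l\mathcal G_lg\le dL\rho^N-\frac{(1-\rho)\rho^{N-1}}L\le-\frac{3\rho^{N-1}}{4L}.\tag{17}$$

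Let $C_0=14dL^2\rho^{-2S}$. Off the diagonal, put
$$\gamma_l=3L+1+C_0\,\mathcal G_lg,\qquad\bar\gamma=\frac1d\sum_l\gamma_l.$$
Define correctors $\chi_p(x,y)$, vanishing on the diagonal, by
$$\chi_0=0,\qquad\chi_{2l-1}-\chi_{2l-2}=\bar\gamma,\qquad\chi_{2l}-\chi_{2l-1}=-\gamma_l.$$
The increments sum to zero, so $\chi$ is well defined on $\mathbb Z/2d\mathbb Z$. Choose $\lambda_*\ge32L^8$ with $4L\max|\chi|\le\lambda_*$, and set
$$\phi_{(k,p)}=C_0\,g+\frac{\chi_p}\lambda.$$
Off the diagonal, $2L\le\phi\le C_0+1$.

In the window for transition $l$ we have $\mathcal G_l\phi\le C_0\mathcal G_lg+1$. So the left-hand side of (8) is at most
$$2L+\kappa\big(L+C_0\mathcal G_lg+1-\gamma_l\big)=2L-2\kappa L\le0.$$

In a rest, the original shocks have intensity at most $2L$. They contribute at most
$$2LC_0\rho^N+1\le\frac{C_0\rho^{N-1}}{4L}+1$$
to (7). By (17) and the choice of $C_0$,
$$d\bar\gamma\le d(3L+1)-\frac{3C_0\rho^{N-1}}{4L}\le0.$$
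Since $\lambda_0/\lambda\ge d$, the change of phase contributes $(\lambda_0/\lambda)\bar\gamma\le d\bar\gamma$. The left-hand side of (7) is therefore at most
$$2L+1+d(3L+1)-\frac{C_0\rho^{N-1}}{2L}\le7dL-7dL=0.$$

So $\phi$ is a barrier with bound $C_0+1$. As $d\le S(S-1)$, both $\lambda_*$ and this bound can be chosen in terms of $L$ and $S$ alone. ∎
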